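\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ampc}{\textsf{AMPC}\xspace}
\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbf{E}}

\title{\bf Coloring Sparse Graphs in Logarithmic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel and distributed algorithms color sparse graphs by \emph{peeling}: they delete all nodes of small degree, repeat this $O(\log n)$ times, and color the nodes in reverse order. Latypov, Maus, Pai and Uitto [PODC 2024] showed that, for bounded arboricity $\alpha$, this takes a constant number of rounds of Adaptive Massively Parallel Computation (\ampc), on machines with $n^\delta$ words each. Simulating the process round by round on a single machine takes $O(\log^2 n)$ bits of work space.

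We show that $O(\log n)$ bits suffice. For every fixed $\alpha$, a deterministic logspace algorithm computes the Barenboim--Elkin partition and a $(2\alpha+1)$-coloring. Together with a structure theorem of Postle, our method colors every planar graph from arbitrary lists of size five in deterministic logspace. This list size is optimal. We know of no earlier logspace algorithm that colors planar graphs with any constant number of colors.

For unbounded arboricity and any constant $\eps>0$, we obtain $O(\alpha^{1+\eps})$ colors in logspace, and $(2+\eps)\alpha$ colors in logspace when $\alpha\ge\log^{14}n$. For every $\alpha$, we obtain $(2+\eps)\alpha+1$ colors in space $O(\log n\log\log n)$. Each of the logspace algorithms also runs in $O(1)$ deterministic \ampc rounds with polynomial total space.

Our main tool is a recursion that peels a graph \emph{in place}. All its levels share one pointer into the graph. For a constant peeling threshold, each level adds a constant number of bits, however large the degrees are.
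\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In this paper, we ask how much memory it takes to color a sparse graph. The graph has $n$ nodes and is given on a read-only tape, the colors are written to an output tape, and we count the bits of work space. A \emph{logspace} algorithm has $O(\log n)$ bits, so it can remember only a constant number of nodes. Such an algorithm is also highly parallel, because running it amounts to following pointers between polynomially many configurations.

\paragraph{Arboricity and peeling.}
The arboricity $\alpha$ of a graph is the least number of forests that cover its edges. Planar graphs have $\alpha\le3$, although their degrees are unbounded. Every graph can be colored with $2\alpha$ colors, and the clique $K_{2\alpha}$ needs that many.

The standard parallel way to approach this bound is due to Goldberg, Plotkin and Shannon~\cite{GPS88} and to Barenboim and Elkin~\cite{BE10}. Fix a threshold $\beta\ge(2+\eps)\alpha$ and, in each round, delete every node of degree at most $\beta$. After $O(\log n)$ rounds nothing is left. The rounds divide the nodes into layers, called the \emph{natural $\beta$-partition}, and the layers can be colored greedily from last to first.

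Latypov, Maus, Pai and Uitto~\cite{LMPU24} studied this process in the \ampc model, where machines with $n^\delta$ words query a shared store adaptively. They compute a $\beta$-partition deterministically in $O(\log_{\beta/(2\alpha)}\beta)$ rounds. From it they get $O(\alpha^{2+\eps})$ colors in $O(1)$ rounds, and $(2+\eps)\alpha+1$ colors in $\widetilde O(\alpha)$ rounds. Their coin dropping game shows that, for most nodes, peeling behaves like a recursion that branches only $\beta^{O(1)}$ ways per layer, whatever the degrees are.

Constant branching and logarithmic depth are typical of logspace computations. However, the game stores the whole subgraph that it explores, and it succeeds only for most nodes. We show that neither limitation is necessary. All our algorithms are deterministic.

\bigskip
\noindent\textbf{Contribution 1: Peeling in place.}
We simulate each round of peeling exactly, for all nodes, with $O(\log\beta)$ additional bits.

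\begin{theorem}[$\beta$-partitioning]\label{thm:partition}
Let $\eps>0$ be a constant and let $\beta\ge(2+\eps)\alpha$. The natural $\beta$-partition of a graph of arboricity $\alpha$ can be computed in space $O(\log n\cdot\log_{\beta/(2\alpha)}\beta)$. In particular, the space is $O(\log n)$
\begin{itemize}
\item when $\alpha$ is a constant, and
\item when $\beta=(2\alpha)^{1+\eps}$, for every $\alpha$.
\end{itemize}
\end{theorem}

\noindent\textbf{Contribution 2: List coloring of planar and other sparse graphs.}
Peeling single nodes does not reach five colors on planar graphs. We extend the recursion so that it peels small reducible subgraphs. Postle~\cite{Pos19} proved that planar graphs contain linearly many of them, and this gives the first two items below.

\begin{theorem}[List coloring]\label{thm:list}
There are logspace algorithms that properly color
\begin{enumerate}
\item every planar graph, from any lists of size $5$;
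\item every triangle-free planar graph from any lists of size $4$, and every planar graph of girth at least five from any lists of size $3$;
\item for fixed $\alpha$, every graph of arboricity at most $\alpha$, from any lists of size $2\alpha+1$.
\end{enumerate}
\end{theorem}

The first item is a logspace version of Thomassen's theorem~\cite{Tho94}. Lists of size four do not suffice~\cite{Voi93}. Going through a constant number of color classes greedily also gives a maximal independent set in logspace for every fixed $\alpha$.

\bigskip
\noindent\textbf{Contribution 3: Coloring graphs of any arboricity.}
When $\alpha$ grows, we cannot afford $\log\alpha$ bits in each of $\log n$ rounds. We address this by reducing to peeling problems with constant thresholds.

\begin{theorem}[Coloring results]\label{thm:coloring}
For any constant $\eps>0$, a graph of possibly non-constant arboricity $\alpha$ can be colored with
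\begin{enumerate}
\item $(2+\eps)\alpha+1$ colors in space $O(\log n\cdot\log(2\alpha))$;
\item $O(\alpha^{1+\eps})$ colors in space $O(\log n)$;
\item $(2+\eps)\alpha$ colors in space $O(\log n)$, provided that $\alpha\ge\log^{14}n$.
\end{enumerate}
By items 1 and 3, space $O(\log n\log\log n)$ suffices for $(2+\eps)\alpha+1$ colors for every $\alpha$.
\end{theorem}

\begin{corollary}\label{cor:ampc}
For every constant $\delta>0$, the colorings of Theorem~\ref{thm:list} and of items 2 and 3 of Theorem~\ref{thm:coloring} can be computed deterministically in $O(1)$ \ampc rounds, with local space $O(n^\delta)$ and polynomial total space.
\end{corollary}

This goes below the quadratic number of colors that~\cite{LMPU24} reach in constant time, at the price of more total space.

\paragraph{The remaining gap.}
We do not obtain $(2+\eps)\alpha$ colors, or even $O(\alpha)$ colors, in space $O(\log n)$ when $\alpha$ is unbounded but smaller than $\log^{14}n$. In this range we lose a factor $\alpha^\eps$ in the colors or a factor $O(\log\alpha)=O(\log\log n)$ in the space.

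\subsection{Related Work}

Planar graphs can be $5$-colored in $O(\log n\log^*n)$ parallel time~\cite{GPS88,HCD89} and $5$-list-colored in $O(\log n)$ distributed rounds~\cite{Pos19}. In the non-adaptive \mpc model, Ghaffari and Grunau~\cite{GG25} obtain $O(\alpha\log\log n)$ colors in $\mathrm{poly}(\log\log n)$ rounds, and Mitrovi\'c, Pan and Sheu~\cite{MPS26} give further trade-offs. Without a bound on the number of rounds, peeling is $\mathsf P$-complete~\cite{AM84}.

Earlier work on small space pays a logarithmic factor for the rounds. Pilipczuk, Siebertz and Toru\'nczyk~\cite{PST18} implement the Barenboim--Elkin partition by $\mathsf{AC}^1$ circuits, which gives space $O(\log^2n)$. Biswas, Raman and Saurabh~\cite{BRS20} simulate $k$ rounds of deletions in space $O(k\log n)$. Datta, Kulkarni and Mukherjee~\cite{DKM16} approximate matchings of planar graphs in logspace by reducing to bounded degree. A recent preprint~\cite{OAI26} proves $\mathsf L=\mathsf{BPL}$. It concerns random bits that are read once, whereas a simulated coloring algorithm consults each random choice many times. We do not use it.

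Several of our ideas have precedents. A recursion that shares one pointer and adds a constant number of bits per level is the heart of Reingold's connectivity algorithm~\cite{Rei08}. Postponing nodes whose recent degrees are large resembles the sparsification of Ghaffari and Uitto~\cite{GU19}. Section~\ref{sec:orientation} adapts spatial coupling~\cite{KRU11,Wal21} and the decoding of expander codes~\cite{SS96}. The color trials in Section~\ref{sec:coloring} are variants of those of Luby~\cite{Lub93}, Moser and Tardos~\cite{MT10}, and Schneider and Wattenhofer~\cite{SW10}. Giving the uncolored nodes a fresh, smaller palette follows Ghaffari and Lymouri~\cite{GL17}.

\subsection{Outline}

Section~\ref{sec:overview} explains the main ideas, and Section~\ref{sec:model} collects definitions and standard tools. We prove Theorem~\ref{thm:partition} in Section~\ref{sec:partition} and Theorem~\ref{thm:list} in Section~\ref{sec:pockets}. Section~\ref{sec:orientation} orients graphs of large arboricity. Section~\ref{sec:coloring} proves Theorem~\ref{thm:coloring} and Corollary~\ref{cor:ampc}.

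\section{Peeling in Place: Challenges and Techniques}\label{sec:overview}

\subsection{What must a recursive call remember?}

To decide whether $v$ survives round $t$, we go through its neighbors and ask recursively which of them survived round $t-1$. During such a call we have to remember $v$ and our position in its list. This costs $\Theta(\log n)$ bits per level. On graphs of bounded degree we could store port numbers instead. Here, a node may have $n/2$ neighbors of which only a few are left, and we do not know which.

\subsection{Our solution}

We let the pointer sit on an \emph{edge}, and we ask about the degree of $v$ only from an edge that is known to survive. From there, moving to the next surviving edge of $v$ needs no counter: we advance until the recursive test says yes. The move is undone by going back until the test says yes again. Hence we only count the surviving edges that we pass, and we stop after $\beta+1$ of them. Deleted edges cost time but no space.

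To peel subgraphs, we must also tell whether two short walks end at the same node. We cannot keep a node name during a recursive call. Instead, we rewrite the walks in the port numbers of earlier and earlier rounds, until they are walks in the input graph. Going back $j$ rounds frees $\Theta(j)$ bits of stack. This pays for the longer port numbers, provided that the degrees were $2^{O(j)}$ at that time. Nodes that violate this condition are rare, and they can wait.

\subsection{Large arboricity}

For large $\alpha$ we build a hypergraph of polynomial size that peels in $O(\log n)$ rounds with \emph{constant} thresholds. Its peeling order gives a fractional orientation of the input with out-degree $(1+\eps)\alpha$. Hashing then splits most nodes into classes of constant arboricity, which we can already color. Three further stages color the remaining nodes with $O(\eps\alpha)$ colors. All stages together use $O(\log n)$ random bits, so we can try every choice.

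\section{Model and Definitions}\label{sec:model}

\subsection{Space-bounded computation}

The nodes are $1,\dots,n$, colors have $O(\log n)$ bits, and logarithms are binary. Hidden constants may depend on $\eps$. We assume that $\eps\le1/10$ and that $n$ is large in terms of $\eps$.

We use two standard principles. First, a constant number of algorithms with outputs of polynomial length can be composed, and their space bounds add up. Second, suppose that an algorithm uses a stored random \emph{seed}, succeeds with positive probability, and has an output that can be checked in logspace. Then trying all seeds makes it deterministic and adds the seed length to the space.

We assume that $\alpha$ is given. Any upper bound can take its place in the guarantees. If none is known, we try the candidates in increasing order and check the outputs.

\subsection{Arboricity and $\beta$-partitions}

For $\alpha\ge1$, a graph is \emph{$\alpha$-sparse} if every set $U$ of nodes spans at most $\alpha|U|$ edges. Graphs of arboricity $\alpha$ are $\alpha$-sparse, and this is the only property of arboricity that we use.

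\begin{definition}[$\beta$-partition~\cite{BE10,LMPU24}]
A \emph{$\beta$-partition} assigns a layer to each node so that no node has more than $\beta$ neighbors in its own and higher layers. In the \emph{natural} $\beta$-partition, layer $t$ consists of the remaining nodes that have degree at most $\beta$ once layers $0,\dots,t-1$ are deleted.
\end{definition}

At most a $2\alpha/\beta$ fraction of the nodes of an $\alpha$-sparse graph have degree above $\beta$. So for $\beta>2\alpha$ the natural $\beta$-partition has at most $1+\log_{\beta/(2\alpha)}n$ layers.

\subsection{Recursion along out-edges}

Once the edges are oriented, local algorithms are easy to simulate.

\begin{lemma}\label{lem:recursion}
Consider a digraph of out-degree at most $\beta$ in which every node has an $s$-bit state at each step $0,\dots,T$, where $s\ge\log(\beta+1)$. Suppose that the state of $v$ is computed by a procedure that may request the previous states of $v$ and its out-neighbors. Suppose that it keeps $O(s)$ bits while a request is pending, and uses $O(\log n)$ further bits between requests. Then the final states can be computed in space $O(\log n+Ts)$.
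\end{lemma}

\begin{proof}
Evaluate recursively, and record each pending request by the index of the out-neighbor. The current node is recovered by following these indices from the root. All levels share the space that is used between requests.
\end{proof}

\begin{lemma}[Short names]\label{lem:names}
In a digraph of out-degree at most $\beta$, where $\beta\ge2$, we can compute in logspace \emph{names} of $O(\log\beta)$ bits that differ on adjacent nodes.
\end{lemma}

\begin{proof}
We use Linial's color reduction~\cite{Lin92,BE10}, starting from the node numbers. Read the current $\sigma$-bit name of $v$ as a polynomial $P_v$ of degree less than $\sigma$ over the smallest binary field with more than $\beta\sigma$ elements. There is a point $a$ with $P_v(a)\ne P_w(a)$ for all out-neighbors $w$. The first such pair $(a,P_v(a))$ is the new name. New names differ on adjacent nodes and have $2\log(\beta\sigma)+O(1)$ bits.

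One reduction runs in logspace and suffices if $\beta\ge\log n$. Otherwise we follow it by $O(\log^*n)$ more, using Lemma~\ref{lem:recursion} with $s=O(\log\log n)$.
\end{proof}

\subsection{Hash functions and expanders}

A random polynomial of degree less than $k$ over $\mathbb F_{2^s}$ is a $k$-wise independent function on $s$-bit strings. Its seed has $ks$ bits. We also need the following facts.

\begin{fact}[\cite{NN93,AGHP92}]\label{fact:almost}
For all $k,a,\zeta$ there is a random function $[n]\to\{0,1\}^a$ whose values at any $k$ points are within statistical distance $\zeta$ of uniform. Its seed has $\sigma=O(ka+\log\log n+\log(1/\zeta))$ bits, and it can be evaluated in space $O(\sigma+\log n)$.
\end{fact}

\begin{fact}[\cite{BR94}]\label{fact:moment}
Let $k\ge4$ be even, and let $X$ be a sum of $k$-wise independent variables in $[0,1]$ with $\E X=\mu$. Then $\E(X-\mu)^k\le(c_0(k\mu+k^2))^{k/2}$ for an absolute constant $c_0\ge1$.
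\end{fact}

\begin{fact}[see \cite{HLW06}]\label{fact:expander}
For each constant $\lambda>0$ there is a constant $\Gamma$ such that, for every even $s$, there is a symmetric $\Gamma$-regular multigraph on $\Omega=\{0,1\}^s$ with the following properties. Neighbors are computable in space $O(s)$. The number of arcs from a set $Q$ to a set $Q'$ is at most
\[
\Gamma\big(|Q||Q'|/|\Omega|+\lambda\sqrt{|Q||Q'|}\big).
\]
A $K$-step random walk from a uniform start stays inside $Q$ with probability at most $(|Q|/|\Omega|+\lambda)^K$.
\end{fact}

\section{$\beta$-partition in Logarithmic Space}\label{sec:partition}

For later use, we work with hypergraphs of size $n^{O(1)}$ in which every edge has at most four nodes. For an edge set $F$, let $\deg_F(v)$ be the number of edges of $F$ that contain $v$.

\subsection{The Cursor}

Each node has a list of its incident edges, in input order, with a sentinel at both ends. Our memory consists of a stack and three global areas of $O(\log n)$ bits:
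\begin{itemize}
\item the \emph{cursor}, which points to an entry of some list;
\item a register for the current round number;
\item scratch space, which is not preserved across calls.
\end{itemize}
The cursor can move one entry to the left or right. It can also \emph{switch} to the entry of the same edge in the list of another node. A constant number of bits suffices to undo a switch.

\begin{definition}[Test]
A \emph{test} for an edge set $F$ is a procedure that can be called with the cursor on any edge. It reports whether this edge is in $F$, and it returns with the cursor and the round register unchanged. Its \emph{cost} is the number of stack bits that it uses.
\end{definition}

The \emph{$F$-rank} of an edge of $F$ at $v$ is its position among the edges of $F$ in the list of $v$.

\begin{lemma}[Skipping]\label{lem:skip}
Let $F$ have a test of cost $s$, let $K\ge2$, and let the cursor be on an edge of $F$ in the list of $v$. At cost $s+O(\log K)$ we can decide whether $\deg_F(v)\le K$ and, if so, compute $\deg_F(v)$ and the $F$-rank of the current edge, restoring the cursor. If $\deg_F(v)\le K$, we can also move to the edge of any given $F$-rank at the same cost.
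\end{lemma}

\begin{proof}
A \emph{hop} to the right advances the cursor until it reaches a sentinel or the test accepts. Hops to the left are symmetric. A hop costs $s+O(1)$. A hop that starts on an edge of $F$ is undone by a hop in the other direction, since no edge of $F$ lies in between.

Hop left until the sentinel is reached or $K+1$ hops have been made, and count the hops. Return by the same number of hops. Then do the same to the right. If the sentinels are reached after $i$ and $j$ hops, then the rank is $i$ and the degree is $i+j-1$. If one of them is not reached, the degree exceeds $K$. Knowing the rank, we reach any other rank by at most $K$ hops.
\end{proof}

\subsection{The Recursion}

\begin{lemma}[Peeling in place]\label{lem:peel}
Let every node have a threshold $b(v)\le b$, where $b\ge2$. Let $E_0$ be the set of all edges, and let
\[
E_{t+1}=\{e\in E_t:\deg_{E_t}(v)>b(v)\text{ for all }v\in e\}.
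\]
Then $E_0,\dots,E_k$ can be computed in space $O(\log n+k\log b)$.
\end{lemma}

\begin{proof}
The test for $E_0$ always accepts. The test for $E_{t+1}$ first calls the test for $E_t$, and rejects if that test does. Otherwise the current edge $e$ is in $E_t$. For each $v\in e$, it switches to the list of $v$, compares $\deg_{E_t}(v)$ with $b(v)$ by Lemma~\ref{lem:skip}, and switches back. The round register is decremented before each call and incremented afterwards. The cost thus grows by $O(\log b)$ per round. To list $E_t$, run its test on every edge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
We may assume $\beta\le n$, as otherwise there is only one layer. Apply Lemma~\ref{lem:peel} with all thresholds equal to $\beta$. By induction, $E_t$ is the edge set spanned by the layers $t,t+1,\dots$. So the layer of $v$ is the least $t$ with $\deg_{E_t}(v)\le\beta$. It suffices to take $k=O(\log_{\beta/(2\alpha)}n)$, and then $k\log\beta=O(\log n\cdot\log_{\beta/(2\alpha)}\beta)$.
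\end{proof}

\section{List Coloring by Peeling Pockets}\label{sec:pockets}

In this section we prove Theorem~\ref{thm:list}. The reducible subgraphs that we peel are those of Postle.

\begin{definition}[Deletable pocket~\cite{Pos19}]
A nonempty node set $H$ of a graph $G$ is a \emph{$C$-pocket} if $G[H]$ is connected, $|H|\le C$, and all nodes of $H$ have degree at most $C$ in $G$. It is \emph{$q$-deletable} if $G[H]$ can be colored from any lists that satisfy $|L(v)|\ge q-|N_G(v)\setminus H|$ for all $v\in H$.
\end{definition}

\begin{fact}[Postle~\cite{Pos19}]\label{fact:postle}
For each $g\in\{3,4,5\}$ there is a constant $C$ with the following property. In every planar graph $G$ of girth at least $g$, at least $|V(G)|/C$ nodes lie in an $(8-g)$-deletable $C$-pocket.
\end{fact}

\begin{theorem}\label{thm:pockets}
Fix integers $\alpha$, $q$ and $C\ge2$. Let $\mathcal G$ be a class of $\alpha$-sparse graphs that is closed under induced subgraphs. Suppose that in every $G\in\mathcal G$, at least $|V(G)|/C$ nodes lie in a $q$-deletable $C$-pocket. Then the graphs of $\mathcal G$ can be colored from any lists of size $q$ in logspace.
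\end{theorem}

The first two items of Theorem~\ref{thm:list} follow from this and Fact~\ref{fact:postle}. For the third, take $q=C=2\alpha+1$. A node of degree at most $2\alpha$ is a deletable pocket by itself, and at least a $1/(2\alpha+1)$ fraction of the nodes have such a degree.

In the rest of the section, \emph{pocket} means $q$-deletable $C$-pocket.

\subsection{The Peeling Process}

Let $K=8\alpha C^{C+1}$. We define edge sets $E_0\supseteq E_1\supseteq\cdots$, where $E_0$ contains all edges. Let $G_t$ consist of the edges $E_t$ and their endpoints.

\begin{definition}[Calm]
A node $v$ of $G_t$ is \emph{calm} in round $t$ if $\deg_{E_{t-j}}(v)\le K^{j+1}$ for all $0\le j\le t$. A pocket of $G_t$ is calm if all its nodes are.
\end{definition}

We obtain $E_{t+1}$ from $E_t$ by deleting every edge that has an endpoint in a calm pocket of $G_t$. Each $G_t$ is an induced subgraph of the input, so it belongs to $\mathcal G$.

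\begin{lemma}[Progress]\label{lem:progress}
The set $E_T$ is empty for some $T=O(\log n)$.
\end{lemma}

\begin{proof}
Let $n_t=|V(G_t)|$ and $\rho=1-1/(2C)$. We show by induction that $n_t\le\rho^tn$. Since $\rho K\ge2$, the number of nodes of $G_t$ that are not calm is at most
\[
\sum_{j=0}^t\frac{2\alpha\,n_{t-j}}{K^{j+1}}
\le\frac{2\alpha\rho^tn}{K}\sum_{j\ge0}(\rho K)^{-j}
\le\frac{4\alpha\rho^tn}{K}.
\]
A node shares a pocket with at most $C^C$ nodes, itself included. At least $n_t/C$ nodes lie in pockets, and a node of a calm pocket is absent from $G_{t+1}$. Therefore
\[
n_{t+1}\le\Big(1-\frac1C\Big)n_t+C^C\cdot\frac{4\alpha\rho^tn}{K}\le\rho^{t+1}n.\qedhere
\]
\end{proof}

\begin{lemma}[Space complexity]\label{lem:pocketspace}
The set $E_t$ has a test of cost $O(t)$.
\end{lemma}

\begin{proof}
Let $s_t$ be the cost of the test for $E_t$, with $s_0=0$. The test for $E_{t+1}$ first checks that the current edge is in $E_t$. It then decides, for each endpoint $u$, whether $u$ lies in a calm pocket of $G_t$. This takes three steps.

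\emph{Exploring.} Suppose that the cursor is on an edge of $E_t$ at a node $v$. This edge belongs to every $E_{t-j}$. So we can decide whether $v$ is calm by applying Lemma~\ref{lem:skip} for $j=0,\dots,t$ in turn. The $j$th application costs $s_{t-j}+O(j+1)$. This includes the counter $j$, which also restores the round register.

Call a walk in $G_t$ \emph{relevant} if it starts at $u$, has fewer than $C$ edges, and visits only calm nodes of degree at most $C$. Using Lemma~\ref{lem:skip} for $E_t$, we traverse all relevant walks by depth-first search, and we keep the ranks that are needed to return. For each walk we record the $E_t$-ranks of its edges and the degree of its last node. The record has $O(1)$ bits.

\emph{Translating.} The \emph{$j$-address} of a relevant walk lists the $E_{t-j}$-rank of each of its edges at the node from which the walk takes that edge. Since the nodes are calm, it has $O(j+1)$ bits. We have recorded the $0$-addresses.

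For $j=0,\dots,t-1$, we replace all $j$-addresses by $(j+1)$-addresses. To do so, follow each walk by Lemma~\ref{lem:skip} for $E_{t-j}$, and read off the new rank of each edge by Lemma~\ref{lem:skip} for $E_{t-j-1}$. At every node, including $u$, store the $E_{t-j}$-rank of the edge on which the cursor arrived. Use these ranks to bring the cursor back. This stage holds $O(j+1)$ bits and calls only the tests for $E_{t-j}$ and $E_{t-j-1}$.

\emph{Deciding.} The $t$-addresses are positions in the input lists. Without any further call, we can therefore write the last nodes of all relevant walks into scratch space. They include every calm pocket that contains $u$. We have recorded their degrees in $G_t$. Since $G_t$ is an induced subgraph, we read their adjacencies from the input. Whether a subset of them is a pocket is now one of finitely many cases, and we look it up.

Altogether, $s_{t+1}\le\max_{0\le j\le t}\big(s_{t-j}+c(j+1)\big)$ for a constant $c$. Hence $s_t\le ct$.
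\end{proof}

\subsection{Extending the Coloring}

\begin{proof}[Proof of Theorem~\ref{thm:pockets}]
By Lemmas~\ref{lem:progress} and~\ref{lem:pocketspace}, we can list $E_0,\dots,E_T$ in logspace. By composition we can list all pairs $(t,H)$ in which $H$ is a calm pocket of $G_t$. Two pairs with the same $t$ \emph{conflict} if their pockets intersect or are adjacent. Each pair has $O(1)$ conflicts, so Lemma~\ref{lem:names} divides the pairs into $O(1)$ conflict-free classes.

Initially, give every node the first color of its list. Process the pairs in order of decreasing $t$, and class by class for each $t$. This makes $O(\log n)$ steps. To process $(t,H)$, remove from the list of each $v\in H$ the current colors of its $G_t$-neighbors outside $H$. Then recolor $H$ with the lexicographically first proper coloring from the reduced lists, which exists because $H$ is deletable.

This makes all edges of $E_t$ that touch $H$ proper, and it does not affect the other edges of $E_t$. Every edge of $E_t\setminus E_{t+1}$ touches a calm pocket. By downward induction, all edges of $E_t$ are proper once round $t$ has been processed. So the final coloring is proper.

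The coloring chosen for a pair is described by $O(1)$ list positions. It depends on the colors of at most $C^2$ outside neighbors. Each of these has its initial color, or the color from the last earlier pair that contains it, and we can identify that pair in logspace. Lemma~\ref{lem:recursion}, applied to this digraph of pairs with $s=O(1)$, computes all chosen colorings in logspace. Each node outputs its color from the last pair that contains it, or its initial color if there is none.
\end{proof}

\section{Orienting Graphs of Large Arboricity}\label{sec:orientation}

\begin{definition}[Fractional orientation]
A \emph{fractional orientation} assigns weights $x(u,v),x(v,u)\in[0,1]$ with $x(u,v)+x(v,u)\ge1$ to every edge $uv$. Its \emph{load} is $\max_v\sum_ux(v,u)$.
\end{definition}

A graph with a fractional orientation of load $\gamma\ge1$ is $\gamma$-sparse. Directing each edge along a weight of at least $1/2$ gives out-degree at most $2\gamma$. The goal of this section is the following lemma.

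\begin{lemma}\label{lem:orientation}
If $\alpha$ exceeds a constant that depends on $\eps$, then we can compute in logspace a fractional orientation of load at most $(1+\eps)\alpha$ for any $\alpha$-sparse graph $G$.
\end{lemma}

\subsection{Coupling Copies of the Graph}

Peeling $G$ quickly requires a threshold of about $2\alpha$. We first remove this factor of two. Let $W=\lceil1/\eps\rceil$. The graph $G'$ has nodes $(v,i)$ for $v\in V(G)$ and $1\le i\le W^2$. It joins $(u,i)$ and $(v,j)$ if $uv\in E(G)$ and $|i-j|\le W$. Each edge of $G$ has
\[
N=W^2(2W+1)-W(W+1)\ge W^2(2W-1)
\]
copies in $G'$. Put $d=(2W+3)\alpha$ and $c=1/(N+1)$.

\begin{lemma}\label{lem:coupling}
For every edge set $F$ of $G'$, at least $c|F|$ edges of $F$ have an endpoint $z$ with $\deg_F(z)\le d$.
\end{lemma}

\begin{proof}
Let $S$ be the set of nodes with $\deg_F>d$, and let $U$ be its projection to $G$. The \emph{top copy} of $v\in U$ is the node $(v,i)\in S$ with the largest $i$.

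Consider an edge $uv$ of $G[U]$ with top copies $(u,i)$ and $(v,j)$, where $i\le j$. The node $(v,j)$ is adjacent to at most $\max\{0,W+1-(j-i)\}$ copies of $u$ in $S$. The node $(u,i)$ is adjacent to at most $W+1+\min\{j-i,W\}$ copies of $v$ in $S$. These two numbers add up to at most $2W+2$. So the degrees of the top copies in $G'[S]$ add up to at most $(2W+2)\alpha|U|$.

Each top copy has more than $(2W+3)\alpha$ edges of $F$. Hence at least $\alpha|U|$ edges of $F$ have an endpoint outside $S$. At most $N\alpha|U|$ edges lie inside $S$, and the claim follows.
\end{proof}

\subsection{Making the Thresholds Constant}

We now divide each node of $G'$ into bins of constant capacity. We use all hash functions at once, and we allow every edge to discard the few that are bad for it.

Let $\eta=\eps^2/4$ and $b=8/(c\eta\eps^2)$, and assume $\alpha\ge b$. Choose a power of two $M$ with $\mu:=d/M\in[b,2b)$. Let $h_r\colon E(G')\to[M]$ be pairwise independent, where the seed $r$ ranges over a set $\Omega=\{0,1\}^{s}$ with $s=O(\log n)$ even. Take the expander of Fact~\ref{fact:expander} on $\Omega$ with $\lambda=\eps/4$. It has $R=\Gamma|\Omega|$ arcs.

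We define a hypergraph whose nodes we call \emph{bins} and whose edges we call \emph{tokens}. There is a token $(e,a)$ for every edge $e$ of $G'$ and every arc $a=(r,r')$. It lies in four bins:
\begin{itemize}
\item the \emph{node bins} $(z,a,h_r(e))$ for the two endpoints $z$ of $e$, with threshold $(1+\eps)\mu$;
\item the \emph{discard bins} $(e,\mathrm{tail},r)$ and $(e,\mathrm{head},r')$, with threshold $\eps\Gamma$.
\end{itemize}
This hypergraph is computable in logspace, and its thresholds are bounded by a constant. We peel it as in Lemma~\ref{lem:peel}.

\begin{lemma}\label{lem:tokens}
Each round removes a constant fraction of the remaining tokens.
\end{lemma}

\begin{proof}
An edge of $G'$ is \emph{light} if at most $\eta R$ of its tokens remain, and \emph{heavy} otherwise. Let $F$ be the set of heavy edges. Let $A_L$ and $A_H$ be the numbers of remaining tokens of light and heavy edges.

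Consider a light edge with $y$ remaining tokens. Let $Q$ and $Q'$ be its tail and head bins that exceed their threshold. Both sets have size at most $y/(\eps\Gamma)\le(\eta/\eps)|\Omega|$. A token survives the round only if its arc leads from $Q$ to $Q'$. By Fact~\ref{fact:expander}, there are at most $(y/\eps)(\eta/\eps+\lambda)=y/2$ such arcs. So at least $A_L/2$ tokens are removed.

Call a node $z$ \emph{low} if $\deg_F(z)\le d$. By Lemma~\ref{lem:coupling}, at least $c\eta R|F|$ remaining tokens belong to heavy edges with a low endpoint. Fix a low node $z$ and a value in $[M]$. For a uniformly random arc $(r,r')$, let $X$ be the number of edges of $F$ at $z$ that $h_r$ maps to this value. Its mean is $m=\deg_F(z)/M\le\mu$, and its variance is at most $m$.

Call the corresponding bin \emph{overfull} if $X>(1+\eps)\mu$. In that case $X-m\ge\eps X/2$ and $X-m\ge\eps b$, so $X\le2(X-m)^2/(\eps^2b)$. Now sum over all arcs, values and low nodes. The overfull bins of low nodes contain at most
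\[
R\sum_z\frac{2\deg_F(z)}{\eps^2b}\le\frac{4R|F|}{\eps^2b}=\frac{c\eta R|F|}{2}
\]
tokens of heavy edges. Therefore at least $c\eta R|F|/2\ge c\eta A_H/2$ remaining tokens of heavy edges lie in a bin of a low node that is not overfull.

Such a bin is emptied in this round unless it contains a remaining token of a light edge. Each of the $A_L$ light tokens lies in two node bins, so it blocks at most $2(1+\eps)\mu\le8b$ tokens in this way. The number of removed tokens is thus at least
\[
\max\{A_L/2,\ c\eta A_H/2-8bA_L\}=\Omega(A_L+A_H).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orientation}]
By Lemma~\ref{lem:tokens}, all tokens are removed in $O(\log n)$ rounds. Lemma~\ref{lem:peel} computes these rounds in logspace. Charge each token to the first of its bins that is within its threshold when the token is removed. That bin is emptied in the same round, so no bin is charged more than its threshold.

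In particular, the discard bins of an edge are charged at most $2\eps R$ tokens. For $uv\in E(G)$, let $y(v,u)$ count the tokens of copies of $uv$ that are charged to node bins of copies of $v$. Then $y(u,v)+y(v,u)\ge(1-2\eps)RN$, so
\[
x(v,u)=\min\Big\{1,\frac{y(v,u)}{(1-2\eps)RN}\Big\}
\]
is a fractional orientation. The copies of $v$ have $W^2RM$ node bins. So the load is at most
\[
\frac{W^2RM(1+\eps)\mu}{(1-2\eps)RN}\le\frac{(1+\eps)(2W+3)}{(1-2\eps)(2W-1)}\,\alpha=(1+O(\eps))\alpha .
\]
It remains to rescale $\eps$.
\end{proof}

\section{Coloring Graphs of Any Arboricity}\label{sec:coloring}

We prove the three items of Theorem~\ref{thm:coloring} in order, for all $\alpha$-sparse graphs. Each algorithm is described with stored random seeds and becomes deterministic by trying all of them.

\subsection{A $((2+\eps)\alpha+1)$-coloring in Space $O(\log n\cdot\log(2\alpha))$}\label{sec:layered}

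Let $\eps'=\eps/4$, $\beta=\lfloor(2+\eps')\alpha\rfloor$ and $q=\beta+1+\lfloor\eps'\beta\rfloor$. Then $q\le(2+\eps)\alpha+1$. Compute the natural $\beta$-partition by Theorem~\ref{thm:partition}. It equals the natural $(2+\eps')\alpha$-partition and has $O(\log n)$ layers. The \emph{out-neighbors} of a node are its neighbors in the same and higher layers. Compute names by Lemma~\ref{lem:names}.

All nodes start uncolored, and all layers work at the same time. Every step has its own pairwise independent function on the names, with a seed of $O(\log\beta)$ bits. A step proceeds as follows.
\begin{enumerate}
\item An uncolored node $v$ considers the set $L_v$ of colors in $[q]$ that none of its out-neighbors has. It uses its hash value to draw an index from $[2^a]$, where $2|L_v|\le2^a<4|L_v|$. If the index is at most $|L_v|$, it proposes the corresponding color of $L_v$.
\item An uncolored node takes its proposed color unless an out-neighbor proposes the same color. A colored node loses its color if an out-neighbor proposes it.
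\end{enumerate}
The partial coloring stays proper. Indeed, if $v$ is colored after the step, then its color differs from the old colors and from the proposals of all its out-neighbors.

Condition on the earlier steps. An uncolored node $v$ proposes with probability in $(1/4,1/2]$, and its proposal is uniform in $L_v$. It has fewer than $|L_v|$ uncolored out-neighbors. Given that $v$ proposes, each of them makes the same proposal with probability at most $1/(2|L_v|)$. So $v$ becomes colored with probability at least $1/8$.

A colored node can lose its color only to an uncolored neighbor $w$ in a higher layer, since neighbors in its own layer avoid that color. As $|L_w|>\eps'\beta$, each such $w$ proposes the color with probability at most $1/(2\eps'\beta)$.

Let $p_t(v)$ be the probability that $v$ is uncolored after step $t$. We have shown that
\[
p_t(v)\le\frac78\,p_{t-1}(v)+\frac1{2\eps'}\max_wp_{t-1}(w),
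\]
where $w$ ranges over the neighbors in higher layers. If there are $i$ layers above $v$, induction gives $p_t(v)\le(15/16)^t(8/\eps')^i$. This is less than $1/n$ after $T=O(\log n)$ steps, so some sequence of seeds colors all nodes.

The seeds take $O(T\log\beta)$ bits. Each half of a step needs only a constant number of counters over colors and out-neighbors. So Lemma~\ref{lem:recursion} applies with $s=O(\log\beta)$. This proves item 1.

\subsection{An $O(\alpha^{1+\eps})$-coloring in Logarithmic Space}

\begin{lemma}[Resampling]\label{lem:resample}
Consider a digraph of out-degree at most $\beta$ with $\sigma$-bit names that differ on adjacent nodes. Let $q\ge2\beta$ be a power of two, and let $\sigma+\log q=O(\log n)$. With a seed of $O(T(\sigma+\log q))$ bits and space $O(\log n+T(\sigma+\log q))$, we can compute a proper partial $q$-coloring in which each node is uncolored with probability at most $(2\beta/q)^T$.
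\end{lemma}

\begin{proof}
Initially all nodes are \emph{active}. In each of $T$ steps, the active nodes take new colors from a fresh pairwise independent function of their names. Afterwards, a node is active exactly if it has the same color as one of its out-neighbors. At the end we uncolor the active nodes, which leaves a proper coloring.

An arc can be monochromatic after a step only if one of its ends was active before it. Given the past, this then has probability $1/q$. So the largest probability of being active is multiplied by at most $2\beta/q$ in each step. The space bound follows from Lemma~\ref{lem:recursion}.
\end{proof}

Let $\beta=(2\alpha)^{1+\eps}$. Theorem~\ref{thm:partition} gives an orientation of out-degree at most $\beta$ in logspace, and Lemma~\ref{lem:names} gives names. Apply Lemma~\ref{lem:resample} with $q\in[2\beta^{1+\eps},4\beta^{1+\eps})$. For some $T=O(\log_\beta n)$, each node is uncolored with probability less than $1/n$. The seed and the space are $O(\log n)$. Rescaling $\eps$ proves item 2.

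\subsection{Coloring when $\alpha$ is Large}

We first show how to turn a small \emph{probability} of staying uncolored into a small uncolored \emph{fraction} of every out-neighborhood. Throughout, $n$ is the number of nodes of the original graph, and all loads are at most $2n$.

\begin{definition}[Scheme]
A \emph{$(\kappa,p)$-scheme} is a logspace algorithm that receives a graph, a number $\gamma\ge\log^6n$, a fractional orientation of load at most $\gamma$, and a random seed of $O(\log\gamma)$ bits. It outputs a proper partial coloring with at most $\kappa\gamma$ colors in which each node is uncolored with probability at most $p$.
\end{definition}

\begin{lemma}[Amplification]\label{lem:amplify}
Suppose that there is a $(\kappa,p)$-scheme with $p\ge1/\log^2n$. Given a fractional orientation of load at most $\beta$, where $\beta\ge\log^{13}n$, we can compute in logspace a proper partial coloring with at most $(1+\eps)\kappa\beta$ colors whose uncolored nodes induce load at most $4p\beta$.
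\end{lemma}

\begin{proof}
Let $g\in[\sqrt\beta/2,\sqrt\beta]$ be a power of two. Let $k$ be the least even integer with $\beta^{k/8}\ge n^3$, so that $k\log\beta=O(\log n)$. Consider a sum $X$ of $k$-wise independent variables in $[0,1]$ with $\E X\le m$, where $m\ge\sqrt\beta/(2\log^2n)$. By Fact~\ref{fact:moment},
\begin{equation}\label{eq:tail}
\Pr[X>(1+\eps)m]\le\Big(\frac{c_0(km+k^2)}{\eps^2m^2}\Big)^{k/2}\le\beta^{-k/8}\le n^{-3}.
\end{equation}
Here we used that the base is $O(\log^3n/\sqrt\beta)\le\beta^{-1/4}$.

First, hash the nodes into $g$ groups by Fact~\ref{fact:almost}, with this $k$ and $\zeta=(2\beta)^{-k}$. The seed has $O(\log n)$ bits. Let $X$ be the weight that a fixed node sends to a fixed group, and let $\mu\le\beta/g$ be its mean under a uniformly random function. Expanding $(X-\mu)^k$ gives indicators of events on at most $k$ nodes, with coefficients of total absolute value at most $(2\beta)^k$. So its expectation differs from the $k$-wise independent case by at most one. Hence \eqref{eq:tail} holds up to a factor of two, with $m=\beta/g$. We can therefore find a seed for which every node sends weight at most $\gamma=(1+\eps)\beta/g$ to every group.

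Next, run the scheme on every group with a separate palette. This uses at most $g\kappa\gamma=(1+\eps)\kappa\beta$ colors. Choose the $g$ seeds $k$-wise independently, which takes $O(k\log\beta)=O(\log n)$ bits. Fix a node $v$, and let $\gamma Y_i$ be the weight that it sends to uncolored nodes of group $i$. The $Y_i$ lie in $[0,1]$, are $k$-wise independent, and have mean at most $p$. By \eqref{eq:tail} with $m=pg$, we have $\gamma\sum_iY_i\le(1+\eps)^2p\beta\le4p\beta$ with probability at least $1-n^{-3}$. So some choice works for all $v$.
\end{proof}

Two of our schemes begin by splitting the graph into classes of small load.

\begin{lemma}[Splitting]\label{lem:split}
Let the load be at most $\gamma$, where $\gamma\ge\log n$, and let $1\le D\le\gamma$. With a seed of $O(\log\gamma)$ bits, we can split the nodes in logspace into $M$ classes, where $D':=\gamma/M\in[D,2D)$, and then discard some nodes. Each node is discarded with probability at most $2/(\eps^2D)$, and the remaining nodes of each class induce load at most $(1+\eps)D'$.
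\end{lemma}

\begin{proof}
Let $M$ be the power of two with $\gamma/M\in[D,2D)$. Hash the nodes by Fact~\ref{fact:almost} with $k=3$ and $\zeta=(2\gamma)^{-2}$. Discard $v$ if the weight $X$ that it sends to its own class exceeds $(1+\eps)D'$. Under exact $3$-wise independence, $X$ has mean $\mu\le D'$ and variance at most $D'$. As in the previous proof, we get $\E(X-\mu)^2\le D'+1\le2D'$. Markov's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:schemes}
\begin{enumerate}
\item[(i)] There is a $(2+5\eps,\eps)$-scheme.
\item[(ii)] There is a $(32,1/(\log\log n)^2)$-scheme.
\item[(iii)] For load at most $\gamma$, where $\gamma\ge\log n$, and any $1\le K=O(\log n)$, a logspace algorithm with a seed of $O(K+\log\gamma)$ bits computes a proper partial coloring with $O(K\gamma)$ colors. Each node is uncolored with probability at most $2^{-K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
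(i) Apply Lemma~\ref{lem:split} with $D=\lceil2/\eps^3\rceil$, and leave the discarded nodes uncolored. Each class is $(1+\eps)D'$-sparse, and $D'$ is bounded by a constant. So Section~\ref{sec:layered} colors it in logspace with at most $(2+\eps)(1+\eps)D'+1\le(2+5\eps)D'$ colors. Give each of the $M=\gamma/D'$ classes its own palette.

(ii) Let $p=1/(\log\log n)^2$, and apply Lemma~\ref{lem:split} with $D=\lceil6/(\eps^2p)\rceil$. A node is discarded with probability at most $p/3$. Orient each class with out-degree at most $4D'$.

Draw names of $O(\log D)$ bits by Fact~\ref{fact:almost} with $k=2$ and $\zeta=D^{-O(1)}$, and discard every node that has the same name as an out-neighbor. This happens with probability at most $p/3$, and it needs a seed of $O(\log\log n)$ bits. Finally, apply Lemma~\ref{lem:resample} to all classes with a common seed and separate palettes. Take $q\in[16D',32D')$ and $T=\lceil\log(3/p)\rceil$. A node is left uncolored in this step with probability at most $p/3$.

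We use at most $32\gamma$ colors. The last seed has $O(\log^2D)=O((\log\log\log n)^2)$ bits, so all seeds together have $O(\log\gamma)$ bits.

(iii) Orient the graph with out-degree at most $2\gamma$, and let $q\in[16\gamma,32\gamma)$ be a power of two. Take the functions into $[q]$ of Fact~\ref{fact:almost} with $k=2$ and $\zeta=1/q$. A function is \emph{bad} for $v$ if it gives $v$ the same value as some out-neighbor. At most a $2\gamma\cdot2/q\le1/4$ fraction of the seeds are bad for $v$.

Choose $K+1$ functions by a $K$-step walk on an expander over the seeds with $\lambda=1/4$, and give each function its own palette. Every node takes its value under the first function that is not bad for it. This coloring is proper. By Fact~\ref{fact:expander}, all functions are bad for $v$ with probability at most $2^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coloring}, item 3]
Lemma~\ref{lem:orientation} gives load at most $\beta_0=(1+\eps)\alpha$. We run four stages. Each has a fresh palette and works on the nodes that are still uncolored. The first three apply Lemma~\ref{lem:amplify} to a scheme from Lemma~\ref{lem:schemes}. The last uses part (iii) directly, with an $O(\log n)$-bit seed that colors every node.
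\begin{center}
\begin{tabular}{lll}
Stage & Colors & Remaining load\\\hline
(i) & $(1+\eps)(2+5\eps)\beta_0$ & $\beta_1=4\eps\beta_0$\\
(ii) & $64\beta_1$ & $\beta_2=4\beta_1/(\log\log n)^2$\\
(iii) with $K=\lceil2\log\log n\rceil$ & $O(\beta_2\log\log n)$ & $\beta_3=4\beta_2/\log^2n$\\
(iii) with $K=\lceil\log n\rceil+1$ & $O(\beta_3\log n)$ & no nodes remain
\end{tabular}
\end{center}
Since $\alpha\ge\log^{14}n$, we have $\beta_0,\beta_1,\beta_2\ge\log^{13}n$ and $\beta_3\ge\log n$, as the lemmas require. The last two stages use $o(\alpha)$ colors, so the total is $(2+O(\eps))\alpha$. The algorithm is a composition of a constant number of logspace algorithms. Rescaling $\eps$ completes the proof.
\end{proof}

\subsection{Back to \ampc}

\begin{proof}[Proof of Corollary~\ref{cor:ampc}]
This is the standard simulation by pointer jumping. Modify the logspace algorithm so that it receives a node $v$ and halts with the color of $v$ in its memory. Over all $v$ there are $n^{O(1)}$ configurations, each of $O(1)$ words.

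Assign a machine to every configuration. It reads one input symbol and stores a pointer to the next configuration, and halting configurations point to themselves. In each later round, every machine follows $\lceil n^\delta\rceil$ pointers adaptively and stores the result as its new pointer. After $O(1/\delta)$ rounds, the initial configuration of each $v$ points to its halting configuration.
\end{proof}

\begin{thebibliography}{LMPU24}
\small

\bibitem[AGHP92]{AGHP92} N.~Alon, O.~Goldreich, J.~H{\aa}stad, R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Struct. Algorithms} 3, 1992.

\bibitem[AM84]{AM84} R.~Anderson, E.~Mayr. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.

\bibitem[BE10]{BE10} L.~Barenboim, M.~Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. \emph{Distributed Computing} 22, 2010.

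\bibitem[BR94]{BR94} M.~Bellare, J.~Rompel. Randomness-efficient oblivious sampling. \emph{FOCS} 1994.

\bibitem[BRS20]{BRS20} A.~Biswas, V.~Raman, S.~Saurabh. Approximation in (poly-) logarithmic space. \emph{MFCS} 2020. arXiv:2008.04416.

\bibitem[DKM16]{DKM16} S.~Datta, R.~Kulkarni, A.~Mukherjee. Space-efficient approximation scheme for maximum matching in sparse graphs. \emph{MFCS} 2016.

\bibitem[GG25]{GG25} M.~Ghaffari, C.~Grunau. Density-dependent graph orientation and coloring in scalable MPC. \emph{PODC} 2025. arXiv:2603.10639.

\bibitem[GL17]{GL17} M.~Ghaffari, C.~Lymouri. Simple and near-optimal distributed coloring for sparse graphs. \emph{DISC} 2017. arXiv:1708.06275.

\bibitem[GPS88]{GPS88} A.~Goldberg, S.~Plotkin, G.~Shannon. Parallel symmetry-breaking in sparse graphs. \emph{SIAM J. Discrete Math.} 1, 1988.

\bibitem[GU19]{GU19} M.~Ghaffari, J.~Uitto. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. \emph{SODA} 2019.

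\bibitem[HCD89]{HCD89} T.~Hagerup, M.~Chrobak, K.~Diks. Optimal parallel 5-colouring of planar graphs. \emph{SIAM J. Comput.} 18, 1989.

\bibitem[HLW06]{HLW06} S.~Hoory, N.~Linial, A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.

\bibitem[KRU11]{KRU11} S.~Kudekar, T.~Richardson, R.~Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inf. Theory} 57, 2011.

\bibitem[Lin92]{Lin92} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21, 1992.

\bibitem[LMPU24]{LMPU24} R.~Latypov, Y.~Maus, S.~Pai, J.~Uitto. Adaptive massively parallel coloring in sparse graphs. \emph{PODC} 2024. arXiv:2402.13755.

\bibitem[Lub93]{Lub93} M.~Luby. Removing randomness in parallel computation without a processor penalty. \emph{J. Comput. Syst. Sci.} 47, 1993.

\bibitem[MPS26]{MPS26} S.~Mitrovi\'c, T.~Pan, W.-H.~Sheu. Fixed-threshold peeling in sublinear MPC: round-approximation tradeoffs and applications. arXiv:2608.10135, 2026.

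\bibitem[MT10]{MT10} R.~Moser, G.~Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM} 57, 2010.

\bibitem[NN93]{NN93} J.~Naor, M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.} 22, 1993.

\bibitem[OAI26]{OAI26} OpenAI. Exact derandomization of logarithmic space: $\mathsf L=\mathsf{RL}=\mathsf{BPL}$. Preprint, github.com/openai/math, 2026.

\bibitem[Pos19]{Pos19} L.~Postle. Linear-time and efficient distributed algorithms for list coloring graphs on surfaces. \emph{FOCS} 2019.

\bibitem[PST18]{PST18} M.~Pilipczuk, S.~Siebertz, S.~Toru\'nczyk. Parameterized circuit complexity of model-checking on sparse structures. \emph{LICS} 2018.

\bibitem[Rei08]{Rei08} O.~Reingold. Undirected connectivity in log-space. \emph{J. ACM} 55, 2008.

\bibitem[SS96]{SS96} M.~Sipser, D.~Spielman. Expander codes. \emph{IEEE Trans. Inf. Theory} 42, 1996.

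\bibitem[SW10]{SW10} J.~Schneider, R.~Wattenhofer. A new technique for distributed symmetry breaking. \emph{PODC} 2010.

\bibitem[Tho94]{Tho94} C.~Thomassen. Every planar graph is 5-choosable. \emph{J. Combin. Theory Ser. B} 62, 1994.

\bibitem[Voi93]{Voi93} M.~Voigt. List colourings of planar graphs. \emph{Discrete Math.} 120, 1993.

\bibitem[Wal21]{Wal21} S.~Walzer. Peeling close to the orientability threshold: spatial coupling in hashing-based data structures. \emph{SODA} 2021.

\end{thebibliography}
\end{document}
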